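# White noise equivalence under any fixed observation mechanism, for positive densities of smoothness above $d/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector in $[0,1]^d$ with unknown density $f$ is observed through a fixed Markov kernel, which may censor it, add noise to it or hide some of its coordinates. Suppose that $f$ is bounded away from zero and ranges over a Sobolev ball of order $\beta>d/2$. We prove that $n$ independent observations are asymptotically equivalent, in the sense of Le Cam, to a Gaussian white noise whose drift is the square root of the density of the observations. Nothing is required of the kernel, not even identifiability, but the randomizations may depend on it. This extends Nussbaum's theorem to all dimensions and to censored or indirect data. For direct observations, the equivalence fails when $\beta\le d/2$. We also treat regular regression models of the same smoothness, for any design if the score is bounded, and under an integrability condition on the design otherwise. In dimension one, these models reduce to white noise on the scale used by warped kernel estimators. The main tool is a local comparison whose constant depends on neither the dimension nor the sample size.

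**Keywords:** Asymptotic equivalence. Censored data. Indirect observations. Le Cam distance. Martingale embedding. Warping.

**AMS Subject Classification 2020:** 62B15; 62G07; 62G08; 62N02.

## 1. Introduction

Let $O_1,\dots,O_n$ be an *i.i.d.* sample whose distribution depends on an unknown function, and also on a design, a censoring scheme or a measurement device. Warping is a way of removing the second dependence. In regression, one replaces the covariate $X$ by $\Phi(X)$, where $\Phi$ is its distribution function, and estimates $g=s\circ\Phi^{-1}$ instead of the regression function $s$ (Yang 1981, Stute 1984, Kerkyacharian and Picard 2004, Chagny et al. 2019). Chagny (2015) showed that, for a suitable $\Phi$, one kernel procedure satisfies the same oracle inequality in additive regression, multiplicative regression, the current status model and the right censoring model. These different problems thus behave like a single signal-plus-noise problem, whatever the design. We ask whether this is a feature of one estimator and one loss, or of the statistical experiments themselves.

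The second statement is one of asymptotic equivalence (Le Cam 1986). Equivalence with white noise was proved by Brown and Low (1996) for Gaussian regression, and by Nussbaum (1996) for densities on $[0,1]$ that are bounded below and have Hölder smoothness above $1/2$. The density result was refined by Brown et al. (2004), Mariucci (2015) and Ray and Schmidt-Hieber (2018), all in dimension one. Grama and Nussbaum (1998, 2002) treat non-Gaussian regression on a regular univariate grid. With Gaussian errors, results exist for random designs (Brown et al. 2002), for multivariate regular or uniform designs (Carter 2006, Reiss 2008), and for functional linear regression (Meister 2011). For multivariate densities, Low and Zhou (2007) obtain equivalence with a Poisson process.

The sharp results for non-Gaussian data rest on quantile couplings along a dyadic partition, and this method meets two obstacles. Piecewise constant approximation uses at most one derivative, whereas the natural threshold $d/2$ is at least one for $d\ge2$. Moreover, interval censoring or blurring ties together distant parts of the unknown function, so the experiment does not split into local pieces. To our knowledge, white noise equivalence down to smoothness $d/2$ has not been established for multivariate densities, nor for a general observation mechanism in any dimension.

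We prove both. If an observation has density $p_f$ with respect to a measure $Q$, the limit experiment is

$$dY=\sqrt{p_f}\,dQ+\frac1{2\sqrt n}\,dW, \tag{1}$$

where $W$ is a white noise on $L^2(Q)$. We assume that $f$ lies in a Sobolev ball of order $\beta>d/2$, that $p_f(o)$ is a uniformly bounded affine functional of $f$, and that $p_f$ is bounded above and below. The measure $Q$ is arbitrary.

The idea is as follows. We generate each observation by a rejection sampler whose accept/reject decisions are made by a Brownian motion, and we run the $n$ samplers simultaneously. At each instant, the current proposals form the design of a Gaussian regression. A rotation of the Brownian motions then replaces the square root of the empirical Gram matrix by its population version. In the geometry of a Sobolev space of order above $d/2$, the cost of this rotation does not grow with $n$.

Several ingredients have precedents. Simultaneous martingale embeddings, followed by a comparison of matrix square roots, were used by Eldan et al. (2020) for the central limit theorem. Our embedding is a discretized Walsh (1978) Brownian motion, and a Skorokhod embedding was used for an equivalence result by Grama and Neumann (2006). Isometries between empirical and population norms are central in Reiss (2008). Our preliminary estimator is built from tests, in the manner of Le Cam (1986) and Birgé (2006), and we pass from local to global by the sample splitting of Nussbaum (1996).

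Section 2 describes the model and gives the local comparison. Section 3 contains the main theorem and shows that its smoothness condition is sharp. Section 4 returns to regression and the warped scale. All proofs are in Section 5.

## 2. Approximation method

### 2.1. Model and examples

Let $\mathcal E=(P_f)_{f\in\mathcal F}$ and $\mathcal E'=(P'_f)_{f\in\mathcal F}$ be two experiments. The deficiency of $\mathcal E$ with respect to $\mathcal E'$ is $\inf_\Lambda\sup_f\mathrm{TV}(\Lambda P_f,P_f')$, where $\Lambda$ ranges over Markov kernels. The Le Cam distance $\Delta(\mathcal E,\mathcal E')$ is the larger of the two deficiencies. It bounds the difference between Bayes risks, and between minimax risks, for every loss with values in $[0,1]$. It vanishes between an experiment and its image under a sufficient statistic.

Observations take values in a standard Borel space $\mathcal O$. We fix $M\ge1$ and make two assumptions.

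**(H1)** $\mathcal F$ is a subset of the ball of radius $M$ of the Sobolev space $H^\beta([0,1]^d)$, with $\beta>d/2$.

**(H2)** There are a measure $Q$ on $\mathcal O$, a measurable function $a_0$, and a signed kernel $(K_o)_{o\in\mathcal O}$ on $[0,1]^d$ with total variation norm at most $M$, such that the law of an observation is $P_f=p_fQ$, where

$$p_f(o)=a_0(o)+\int f\,dK_o,\qquad M^{-1}\le p_f(o)\le M\qquad(f\in\mathcal F,\ o\in\mathcal O).$$

We write $\mathcal E_n=(P_f^{\otimes n})_{f\in\mathcal F}$. We write $\mathcal G_n$ for the experiment (1), in which one observes

$$Y(\varphi)=\int\varphi\sqrt{p_f}\,dQ+\frac{W(\varphi)}{2\sqrt n},\qquad\varphi\in L^2(Q).$$

Assumption (H1) covers Hölder balls of any order above $d/2$. Assumption (H2) holds in the following examples.

**Example 1 (Arbitrary mechanism).** A vector $Z$ has density $f$ on $[0,1]^d$, with $M^{-1}\le f\le M$, and $O$ is drawn from $Z$ by any fixed Markov kernel. Let $Q$ be the law of $O$, and $K_o$ the law of $Z$ given $O=o$, both computed for uniform $Z$. Then $p_f(o)=\int f\,dK_o$. This includes direct observation, deconvolution with any error law, tomography, interval or multivariate censoring, and missing coordinates. The mechanism need not be ignorable.

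**Example 2 (Conditional density).** A covariate $X$ has an arbitrary law $\mu$, and the response has conditional density $f(X,\cdot)$, with $(x,y)\in[0,1]^d$ and $M^{-1}\le f\le M$. Here $Q$ is the product of $\mu$ and Lebesgue measure, and $p_f=f$.

**Example 3 (Binary response and current status).** The covariate has an arbitrary law $\mu$ on $[0,1]^d$, and the response is Bernoulli with parameter $f(X)\in[M^{-1},1-M^{-1}]$. Here $Q$ is the product of $\mu$ and counting measure, $p_f(x,1)=f(x)$ and $p_f(x,0)=1-f(x)$. In the current status model, $f$ is the distribution function of the lifetime on the inspection window.

**Example 4 (Right censoring).** One observes $(Z\wedge C,\mathbf 1_{Z\le C})$, where $C$ is independent of $Z$ and has an arbitrary law $P_C$ on $[0,1]$. Let $f$ be the restriction to $[0,1]$ of the density of $Z$. Take $Q(dx,1)=\mathbb P(C\ge x)dx$ and $Q(dx,0)=P_C(dx)$. Then $p_f(x,1)=f(x)$ and $p_f(x,0)=1-\int_0^xf$. Both assumptions hold, for some $M$, if the hazard rate is bounded away from zero and ranges over a ball of $H^\beta([0,1])$ with $\beta>1/2$.

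### 2.2. Comparison around a fixed distribution

Let $P$ be a probability on $\mathcal O$, and let $\xi$ be a measurable map from $\mathcal O$ to a separable Hilbert space $\mathbb H$. For $\alpha>0$, consider the following width condition.

**(W)** $\|\xi(o)\|\le1$ for all $o$. For each integer $D\ge1$, some subspace of dimension at most $D$ lies within distance $D^{-\alpha}$ of every $\xi(o)$.

Put $r_\theta=\langle\theta,\xi\rangle$ and $\Sigma=\int\xi\otimes\xi\,dP$.

**Theorem 1.** *Assume* (W) *and $\int\xi\,dP=0$. Let $\nu\in(0,1/2]$, $\rho\in(0,1/4]$ and*

$$\Theta=\Big\{\theta\in\mathbb H:\ \|(I+n\Sigma)^\nu\theta\|\le\rho,\quad n\int r_\theta^4\,dP\le\rho^2\Big\}.$$

*Consider the experiment of $n$ independent observations with law $(1+r_\theta)P$, and that of a standard white noise on $L^2(P)$ with drift $\sqrt n\,r_\theta$, both indexed by $\theta\in\Theta$. Their Le Cam distance is at most $C\rho$, where $C$ depends only on $\alpha$ and $\nu$.*

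The information $n\int r_\theta^2\,dP$ is allowed to be large on $\Theta$. The theorem therefore applies beyond contiguous neighbourhoods, which is necessary in nonparametric problems.

## 3. Global equivalence

Define the stability modulus

$$\omega_0(t)=\sup\big\{\|f-f'\|_{L^2([0,1]^d)}:\ f,f'\in\operatorname{conv}\mathcal F,\ \|p_f-p_{f'}\|_{L^2(Q)}\le t\big\}.$$

**Theorem 2.** *Under* (H1) *and* (H2),

$$\lim_{n\to\infty}\Delta(\mathcal E_n,\mathcal G_n)=0 .$$

*Moreover, there are $C,c>0$, depending only on $(\beta,d,M)$, such that for all $n$,*

$$\Delta(\mathcal E_n,\mathcal G_n)\le C\big(\omega_0(n^{-1/4})+n^{-1}\big)^{c}. \tag{2}$$

The first assertion does not require $\omega_0(t)\to0$. It applies to designs with holes or atoms, to severely ill-posed problems, and to mechanisms that do not identify $f$. Inequality (2) gives a polynomial rate whenever the problem is Hölder stable, in particular for direct observations. We have not optimized its exponent.

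The two experiments have the same sample size and the same parameter set. The mechanism is fixed, and the randomizations may use it. An unknown censoring variable can be included in $Z$ when the joint density satisfies the assumptions. We make no claim about randomizations that work for all mechanisms at once.

The smoothness condition cannot be relaxed in a statement that covers all mechanisms. The next result carries the counterexample of Brown and Zhang (1998) over to dimension $d$.

**Proposition 3.** *Let $0<\beta\le d/2$ and $b_0\in(0,1)$. Let $\mathcal F$ be the set of smooth densities on $[0,1]^d$ with $\|f-1\|_{H^\beta}\le b_0$ and $\|f-1\|_\infty\le b_0$. For direct observations, $\liminf_n\Delta(\mathcal E_n,\mathcal G_n)>0$.*

## 4. Regression and the warped scale

Regression likelihoods are usually neither affine nor bounded, but Theorem 1 still applies to them. Let $(q_t)_{t\in\mathbb I}$ be a family of densities indexed by a compact interval.

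**(H3)** The map $t\mapsto\sqrt{q_t}$ is twice continuously differentiable in $L^2$. Its derivative is $\psi_t\sqrt{q_t}/2$, and $i(t)=\int\psi_t^2q_t>0$. There is a function $\eta$ with $\int\eta q_t=t$ for all $t$. For some $\lambda>0$, $\sup_t\int(e^{\lambda|\psi_t|}+e^{\lambda|\eta|})q_t<\infty$.

Let $\Gamma$ be a primitive of $\sqrt i/2$.

**Corollary 1.** *Let $X$ have law $\mu$ on $[0,1]^d$, and let the response have conditional density $q_{s(X)}$. Assume* (H3), *and let $s$ range over a set of $\mathbb I$-valued functions satisfying* (H1). *Assume also one of the following:*

- *the scores $\psi_t$ are uniformly bounded, and $\mu$ is arbitrary;*
- *$\mu$ has a density $f_X$ with $\int_{[0,1]^d}f_X^{-b}<\infty$ for some $b>0$.*

*Then $n$ independent observations are asymptotically equivalent to $dY=\Gamma(s)\,d\mu+dW/(2\sqrt n)$, where $W$ is a white noise on $L^2(\mu)$. If $d=1$ and the distribution function $\Phi$ of $X$ is continuous, they are asymptotically equivalent to*

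$$dY(u)=\Gamma(g(u))\,du+\frac{dW(u)}{2\sqrt n},\qquad u\in(0,1),\qquad g=s\circ\Phi^{-1}. \tag{3}$$

In (3), the design enters only through the set in which $g$ ranges. Table 1 lists the three regression-type models of Chagny (2015), with standard Gaussian $\varepsilon$. Her fourth model is Example 4, whose warping function depends on the unknown hazard rate. For that model we keep the form (1).

| Response | Range $\mathbb I$ | $\eta(y)$ | $\Gamma(t)$ | Design |
|---|---|---|---|---|
| $s(X)+\sigma\varepsilon$, $\sigma$ known | in $\mathbb R$ | $y$ | $t/(2\sigma)$ | $\int f_X^{-b}<\infty$ |
| $\sqrt{s(X)}\,\varepsilon$ | in $(0,\infty)$ | $y^2$ | $(\log t)/(2\sqrt2)$ | $\int f_X^{-b}<\infty$ |
| $\mathbf 1_{Z\le X}$, $s=F_Z$ | in $(0,1)$ | $y$ | $\arcsin\sqrt t$ | arbitrary |

Table 1. Regression-type models and the drifts of their limit experiments.

## 5. Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

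### 5.1. Proof of Theorem 1

It is enough to treat $\mathbb H=\mathbb R^N$ and $\rho\le1/2$, with a constant that does not depend on $N$. To see this, project $\xi$ and $\theta$ onto the first $N$ eigenvectors of $\Sigma$. This preserves (W) and does not increase $\|(I+n\Sigma)^\nu\theta\|$. As $N\to\infty$, the projected $r_\theta$ converge to $r_\theta$ in $L^2(P)$ and in $L^4(P)$, uniformly on $\Theta$. Hence both experiments converge in total variation, and for large $N$ the projected parameters satisfy the constraints with $2\rho$ in place of $\rho$.

The set $\Theta$ is now compact, and $|r_\theta|\le1/2$ on it. We use the following lemma, proved in Section 5.2.

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in $\mathbb R^N$, and suppose that $\zeta_1/2$ satisfies* (W). *Put $\hat H=\sum_i\zeta_i\zeta_i^\top$ and $H=\mathbb E\hat H$. For every $\nu>0$,*

$$\mathbb E\big\|(\hat H^{1/2}-H^{1/2})(I+H)^{-\nu/2}\big\|^2\le C(\alpha,\nu).$$

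#### 5.1.1. Embedding of the sample

Fix $\epsilon\in(0,1/2)$. Under a probability $\mathbb P$, let $B=(B^1,\dots,B^{n+N})$ be a Brownian motion. Independently of $B$, give each $i\le n$ an infinite sequence of independent *marks* with law $P$. The filtration is that of $B$, with all marks known at time $0$.

For each $i\le n$, run successive trials, each with a new mark. During a trial, let $o^i_t$ be its mark and $R^i_t$ the increment of $B^i$ since the trial began. The trial fails when $R^i$ hits $-\epsilon$, and the next one then starts. It succeeds when $R^i$ hits $1$. We stop at the time $T_i$ of the first success.

A trial has mean duration $\epsilon$ and succeeds with probability $\epsilon/(1+\epsilon)$. So the mean number of failures is $1/\epsilon$, and $\mathbb ET_i=1+\epsilon$. The process $R^i$ only jumps upwards, so an increment of $B^i$ larger than $2$ over a unit time interval forces a success. Therefore $h(t)=\mathbb P(T_i>t)$ satisfies

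$$\int_0^\infty h=1+\epsilon,\qquad h(t)\le Ce^{-ct}, \tag{4}$$

with numerical constants.

For $\theta\in\Theta$, define the following process, stopped at $T_i$:

$$L^i_t=\big(1+R^i_t\,r_\theta(o^i_t)\big)\prod_{\text{marks }o\text{ of failed trials up to }t}\big(1-\epsilon r_\theta(o)\big).$$

It is positive and continuous, and $dL_t^i=L_t^i\,a^i_t(\theta)\,dB^i_t$ with

$$a^i_t(\theta)=\mathbf 1_{T_i>t}\,\frac{r_\theta(o^i_t)}{1+R^i_t\,r_\theta(o^i_t)} .$$

We put $a^i_t=0$ for $i>n$. The marks are independent of $B$ and $\int r_\theta\,dP=0$, so $\mathbb EL^i_\infty=1$. Thus $L^i$ is a uniformly integrable martingale, and $\mathbb P_\theta=\prod_{i\le n}L_\infty^i\cdot\mathbb P$ is a probability under which $B$ has drift $a_t(\theta)$. The $n$ samplers remain independent under $\mathbb P_\theta$. Using the density $L^i_t$ and conditioning on $B$, we obtain, for bounded $\varphi$,

$$\mathbb E_\theta\Big[\frac{\mathbf 1_{T_i>t}\ \varphi(o_t^i)}{1+R^i_t\,r_\theta(o^i_t)}\Big]=h(t)\int\varphi\,dP. \tag{5}$$

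The successful marks and the lists of failed marks together form a sufficient statistic for $(\mathbb P_\theta)$. The successful marks are *i.i.d.* with law $(1+r_\theta)P$ and are independent of the lists. The lengths of the lists have a law free of $\theta$, and their entries are *i.i.d.* with law $(1-\epsilon r_\theta)P$. The Kullback divergence of the lists from their law under $\mathbb P$ is therefore at most $n\epsilon^{-1}\epsilon^2$. By Pinsker's inequality, $(\mathbb P_\theta)$ is within Le Cam distance $\sqrt{n\epsilon}$ of the sampling experiment.

#### 5.1.2. Choice of a rotation

Fix $t$, and write $h=h(t)$ and $H=nh\Sigma$. For $\vartheta\in\Theta$, set

$$\zeta_i^\vartheta=\frac{\mathbf 1_{T_i>t}\ \xi(o^i_t)}{\sqrt{1+R^i_t\,r_\vartheta(o^i_t)}},\qquad \hat H^\vartheta=\sum_{i\le n}\zeta_i^\vartheta(\zeta_i^{\vartheta})^\top,\qquad X^\vartheta=(\hat H^\vartheta)^{1/2}-H^{1/2}.$$

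The numbers $1+R^i_tr_\vartheta(o_t^i)$ lie in $[1/2,3/2]$. By (5), $\mathbb E_\theta\hat H^\theta=H$, so Lemma 4 applies to $X^\theta$ under $\mathbb P_\theta$.

The rotation must not depend on the true $\theta$. We therefore choose $\hat\vartheta=\hat\vartheta_t$ to minimize over $\Theta$ the continuous function

$$\operatorname{crit}(\vartheta)=\rho^2h^{\nu/2}\big\|X^\vartheta(I+H)^{-\nu/2}\big\|^2+\sum_{i:\,T_i>t}r_\vartheta(o^i_t)^4 .$$

For every $\theta\in\Theta$, Lemma 4 and (5) give

$$\mathbb E_\theta\operatorname{crit}(\hat\vartheta)\le\mathbb E_\theta\operatorname{crit}(\theta)\le C\rho^2h^{\nu/2}. \tag{6}$$

Define $A:\mathbb R^N\to\mathbb R^n\times\mathbb R^N$ by $Av=\big((\langle v,\zeta_i^{\hat\vartheta}\rangle)_{i\le n},0\big)$. Since $A^\top A=\hat H^{\hat\vartheta}$, there is an orthogonal matrix $U_t$ such that

$$U_tAv=\big(0,(\hat H^{\hat\vartheta})^{1/2}v\big)\qquad\text{for all }v .$$

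By measurable selection in compact sets, $\hat\vartheta_t$ and $U_t$ can be taken to be Borel functions of $t$ and the current states of the samplers. They are then progressively measurable.

Put $b_t(\theta)=(0,H^{1/2}\theta)$, which is deterministic. We claim that

$$\mathbb E_\theta\|U_ta_t(\theta)-b_t(\theta)\|^2\le C\rho^2h(t)^{\nu/2}. \tag{7}$$

The norm on the left is at most $\|a_t(\theta)-A\theta\|+\|X^{\hat\vartheta}\theta\|$. For the first term,

$$\|a_t(\theta)-A\theta\|^2\le C\sum_{i:\,T_i>t}\big[r_\theta^2(r_\theta^2+r_{\hat\vartheta}^2)\big](o_t^i)\le C\big(\operatorname{crit}(\theta)+\operatorname{crit}(\hat\vartheta)\big).$$

For the second, write $\theta=\theta'+\theta''$, where $\theta'$ is the component on the eigenvalues of $n\Sigma$ that do not exceed $h^{-1/2}$. Since $\hat H^{\hat\vartheta}\preceq3\hat H^\theta$,

$$\mathbb E_\theta\|X^{\hat\vartheta}\theta'\|^2\le8\,\theta'^\top H\theta'\le8h^{1/2}\rho^2 .$$

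Also $\|(I+H)^{\nu/2}\theta''\|\le\|(I+n\Sigma)^{\nu/2}\theta''\|\le h^{\nu/4}\rho$, so that $\|X^{\hat\vartheta}\theta''\|^2\le\operatorname{crit}(\hat\vartheta)$. These bounds and (6) prove (7).

#### 5.1.3. Conclusion

By Lévy's characterization, $\tilde B=\int U_t\,dB_t$ is a Brownian motion under $\mathbb P$. On the same space, define

$$\tilde{\mathbb P}_\theta=\exp\Big(\int_0^\infty\langle b_t(\theta),d\tilde B_t\rangle-\frac12\int_0^\infty\|b_t(\theta)\|^2dt\Big)\cdot\mathbb P .$$

By (4), the exponent equals $\langle\theta,G\rangle-\frac12(1+\epsilon)n\,\theta^\top\Sigma\theta$, where $G$ has law $\mathcal N(0,(1+\epsilon)n\Sigma)$ under $\mathbb P$. The vector $G$ is sufficient. Hence $(\tilde{\mathbb P}_\theta)$ is exactly equivalent to the white noise with drift $\sqrt{(1+\epsilon)n}\,r_\theta$.

Under $\tilde{\mathbb P}_\theta$, the drift of $B$ is $U_t^\top b_t(\theta)$. Girsanov's formula, (7) and (4) yield

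$$\mathrm{KL}(\mathbb P_\theta,\tilde{\mathbb P}_\theta)=\frac12\int_0^\infty\mathbb E_\theta\|U_ta_t(\theta)-b_t(\theta)\|^2dt\le C\rho^2 .$$

The two families are defined on the same space, so Pinsker's inequality bounds both deficiencies by $C\rho$. The constant does not depend on $\epsilon$, and we let $\epsilon\to0$. □

### 5.2. Proof of Lemma 4

*Leverages.* Let $\ell=\zeta_1^\top(I+H)^{-1}\zeta_1$, so that $\ell\le4$. For $\lambda\in(0,4]$, put $m=n\mathbb P(\ell>\lambda)$ and $H'=n\mathbb E[\zeta_1\zeta_1^\top\mathbf 1_{\ell>\lambda}]\preceq H$. By (W), the eigenvalues of $H'$ after the $D$ largest have sum at most $4mD^{-2\alpha}$. Therefore

$$\lambda m\le\operatorname{tr}\big[H'(I+H')^{-1}\big]\le D+4mD^{-2\alpha}.$$

The choice $D=\lceil(8/\lambda)^{1/(2\alpha)}\rceil$ gives $m\le C\lambda^{-b}$, where $b=1+1/(2\alpha)$. Integrating, we get $n\mathbb E\ell^{b+1}\le C$.

*Relative deviations.* For $\tau\ge1$, set

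$$v_i=(H+\tau^2I)^{-1/2}\zeta_i,\qquad \ell_\tau=\|v_1\|^2,\qquad E_\tau=\sum_i\big(v_iv_i^\top-\mathbb Ev_iv_i^\top\big).$$

Then $\ell_\tau\le\min(\ell,4\tau^{-2})$ and $n\mathbb Ev_1v_1^\top\preceq I$. Fix an even integer $q>\max(b,b/\nu)$. For a unit vector $e$, the measure $n\langle v_1,e\rangle^2d\mathbb P$ has mass at most one, so

$$\big(n\mathbb E[\ell_\tau\langle v_1,e\rangle^2]\big)^q\le n\mathbb E[\ell_\tau^q\langle v_1,e\rangle^2].$$

Summing over an eigenbasis gives $\operatorname{tr}(n\mathbb E[\ell_\tau v_1v_1^\top])^q\le n\mathbb E\ell_\tau^{q+1}$. Lemma 6 now yields

$$\mathbb E\|E_\tau\|^{2q}\le C\big(n\mathbb E\ell_\tau^{q+1}+n\mathbb E\ell_\tau^{2q}\big)\le C\tau^{-2(q-b)}. \tag{8}$$

*Square roots.* Let $X=\hat H^{1/2}-H^{1/2}$. Let $\pi_0$ be the spectral projection of $H^{1/2}$ on $[0,1)$, and let $\pi_\tau$ be the one on $[\tau,2\tau)$, for $\tau=1,2,4,\dots$ From $\hat H\preceq H+\|E_\tau\|(H+\tau^2I)$ we get

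$$\|X\pi_0\|\le C(1+\|E_1\|),\qquad\|X\pi_\tau\|\le C\tau(1+\|E_\tau\|).$$

We claim that in fact

$$\|X\pi_\tau\|\le C\tau\|E_\tau\|. \tag{9}$$

This is clear if $\|E_\tau\|>1/2$. Otherwise,

$$(\hat H^{1/2}+2\tau I)^2\succeq\hat H+\tau^2I\succeq\tfrac12(H+\tau^2I).$$

The identity $\hat H^{1/2}X+XH^{1/2}=\hat H-H$ gives

$$X\pi_\tau=(\hat H^{1/2}+2\tau I)^{-1}\big[(\hat H-H)\pi_\tau+X\pi_\tau(2\tau I-H^{1/2})\pi_\tau\big].$$

The first term has norm at most $\sqrt{10}\,\tau\|E_\tau\|$, and the second at most $\|X\pi_\tau\|/2$. This proves (9).

By (8), (9) and Minkowski's inequality,

$$\big(\mathbb E\|X(I+H)^{-\nu/2}\|^2\big)^{1/2}\le C+C\sum_{\tau=1,2,4,\dots}\tau^{-\nu+b/q}\le C .$$

□

### 5.3. Proof of Theorem 2

We may replace $\mathcal F$ by its convex hull. We extend its elements to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$ by a linear extension operator that is bounded on $L^2$ and on $H^\beta$. Note that $Q(\mathcal O)\le M$.

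Let $\beta'=(\beta+d/2)/2$, and let $\mathbb H=H^{\beta'}(\mathbb T)$, with norm $\|\cdot\|$. The set $\mathcal F$ is relatively compact in $\mathbb H$, and

$$\|v\|\le C\|v\|_{L^2}^{1-\beta'/\beta}\|v\|_{H^\beta}^{\beta'/\beta}. \tag{10}$$

Let $k_o\in\mathbb H$ represent the functional $v\mapsto\int v\,dK_o$. The Fourier coefficients of $K_o$ are uniformly bounded. Hence $\|k_o\|\le C$, and the part of $k_o$ at frequencies above $R$ has squared norm at most $CR^{d-2\beta'}$. A constant multiple of $k_o$ thus satisfies (W), with $\alpha=\beta'/d-1/2$.

Let $V$ be the closed span of $\mathcal F-\mathcal F$ in $\mathbb H$, and let

$$V_0=\{v\in V:\ \langle v,k_o\rangle=0\text{ for }Q\text{-almost all }o\}.$$

Denote by $\Pi$ the orthogonal projection onto $V\ominus V_0$, and put $S=\int\Pi k_o\otimes\Pi k_o\,Q(do)$. Then $p_f-p_{f'}=\langle\Pi(f-f'),\Pi k_o\rangle$ almost everywhere. Since each $p_f$ integrates to one, $\int\Pi k_o\,Q(do)=0$. Define

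$$\omega(t)=\sup\big\{\|\Pi(f-f')\|:\ f,f'\in\mathcal F,\ \|p_f-p_{f'}\|_{L^2(Q)}\le t\big\}.$$

We have $\omega(t)\to0$ as $t\to0$. Indeed, if $\|p_{f_j}-p_{f'_j}\|_{L^2(Q)}\to0$, every limit point of the relatively compact sequence $f_j-f_j'$ belongs to $V_0$. By (10), we also have $\omega\le C\omega_0^{1-\beta'/\beta}$.

Put $w=\max\{\omega(n^{-1/4}),1/n\}$. Both assertions follow if we show that $\Delta(\mathcal E_n,\mathcal G_n)\le Cw^{c}$. We may assume that $w$ is below a small constant depending on $(\beta,d,M)$. The next lemma is proved in Section 5.4.

**Lemma 5.** *There are $\nu\in(0,1/2]$ and $c_1,w_0>0$, depending only on $(\beta,d,M)$, with the following property. If $w\le w_0$ and $n/3\le m\le n$, each of $\mathcal E_m$ and $\mathcal G_m$ admits an estimator $\hat f$ with finitely many values in $\mathcal F$ such that, for every $f\in\mathcal F$, with probability at least $1-2w$,*

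$$n\int(p_f-p_{\hat f})^4dQ\le w^{2c_1},\qquad\|(I+nS)^\nu\,\Pi(f-\hat f)\|\le w^{c_1}. \tag{11}$$

For $f_0\in\mathcal F$, let $\mathcal F(f_0)$ be the set of $f$ that satisfy (11) with $f_0$ in place of $\hat f$. For a large constant $C_1$, take

$$P=P_{f_0},\qquad\xi(o)=\frac{\Pi k_o}{C_1p_{f_0}(o)},\qquad\theta=C_1\Pi(f-f_0).$$

Then $\xi$ is centered and satisfies (W), $P_f=(1+r_\theta)P$, and $\Sigma\preceq S$. The function $t\mapsto t^{2\nu}$ is operator monotone. Theorem 1 therefore applies on $\mathcal F(f_0)$, with any sample size $m\le n$ and $\rho=Cw^{c_1}$.

After subtracting the known function $\sqrt{p_{f_0}}$ and rescaling, $\mathcal G_m$ becomes a standard white noise on $L^2(P)$ with drift $2\sqrt m(\sqrt{1+r_\theta}-1)$. Since $|2(\sqrt{1+r}-1)-r|\le r^2$, this drift is within $\rho$ of $\sqrt m\,r_\theta$ in $L^2(P)$. Thus the restrictions of $\mathcal E_m$ and $\mathcal G_m$ to $\mathcal F(f_0)$ are at Le Cam distance at most $Cw^{c_1}$.

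Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and consider the three experiments

$$\mathcal E_{n_1}\otimes\mathcal E_{n_2},\qquad\mathcal E_{n_1}\otimes\mathcal G_{n_2},\qquad\mathcal G_{n_1}\otimes\mathcal G_{n_2}.$$

Two consecutive ones have a common factor. Compute $\hat f$ from that factor, and apply to the other factor the randomization associated with $\mathcal F(\hat f)$. In either direction, the error in total variation is at most $2w+Cw^{c_1}$. The first experiment is $\mathcal E_n$, and the last is equivalent to $\mathcal G_n$ by sufficiency. □

### 5.4. Proof of Lemma 5

Put $\gamma=d/\beta<2$, $x=\log(1/w)\le\log n$ and $J=\lceil\log_2n\rceil$. We take $w_0$ small enough that $x\ge1$. The norm and scalar product of $L^2(Q)$ carry the subscript $Q$.

#### 5.4.1. Selection at all scales

By Lemma 7, for each $0\le j\le J$, the set $\mathcal F$ is covered by at most $\exp(C2^{j\gamma})$ sup-norm balls of radius $2^{-j}$. We call their intersections with $\mathcal F$ the *cells* of level $j$. Cells are convex. For each $f$, fix a cell $A_j(f)$ of level $j$ that contains it.

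Suppose that a bounded convex set $A^*\subset L^2(Q)$ is attached to each cell $A$. For two cells $A,A'$ of level $j$, let $\varphi$ be the element of least norm in the closure of $A^*-A'^*$. Then

$$\inf_{A^*}\langle\varphi,\cdot\rangle_Q-\sup_{A'^*}\langle\varphi,\cdot\rangle_Q\ge\|\varphi\|_Q^2 . \tag{12}$$

Call the two cells *distant* if $n\|\varphi\|_Q^2\ge C_0x2^{j\gamma}$. Suppose also that each distant pair has a test with error probability at most $\exp(-cn\|\varphi\|_Q^2)$ under every parameter of either cell.

Choose $\hat f\in\mathcal F$ such that each $A_j(\hat f)$ wins all its tests, if such a point exists, and a fixed point otherwise. The choice depends only on the finitely many test outcomes. If $C_0$ is large, a union bound shows that the true $f$ is an admissible choice with probability at least $1-e^{-x}$. On that event,

$$A_j(f)\text{ and }A_j(\hat f)\text{ are not distant, for every }j\le J. \tag{13}$$

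#### 5.4.2. The sampling experiment

Take $A^*=\{p_f:f\in A\}$. The empirical mean of $\varphi$ estimates $\langle\varphi,p_f\rangle_Q$ without bias. We have $|\varphi|\le M$ almost everywhere and $\operatorname{Var}\varphi(O_1)\le M\|\varphi\|_Q^2$. Bernstein's inequality and (12) provide the required tests.

On the event (13), for every $a\in(0,1]$ there is a decomposition in $V$,

$$f-\hat f=u+v,\qquad n\|\langle u,k_\cdot\rangle\|_Q^2\le Cxa^{-\gamma},\qquad\|v\|_\infty\le Ca,\qquad\|v\|_{H^\beta}\le C. \tag{14}$$

For $a$ of order $2^{-j}$ with $j\le J$, take $u=f'-f''$, where $f'\in A_j(f)$ and $f''\in A_j(\hat f)$ have close images. For $a<2^{-J}$, take $v=0$ and use the decomposition at level $J$.

Write $r=p_f-p_{\hat f}$. It follows from (14) that

$$n\int(|r|-t)_+^2\,dQ\le Cxt^{-\gamma}\qquad(t>0). \tag{15}$$

Since $r^4=12\int_0^\infty t\,(|r|-t)_+^2dt$ and $\gamma<2$, this implies

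$$n\int r^4dQ\le Cx\|r\|_{L^\infty(Q)}^{2-\gamma}. \tag{16}$$

#### 5.4.3. The Gaussian experiment

The drift is $\Gamma(p_f)$, where $\Gamma(t)=\sqrt t$ on $\mathbb I=[M^{-1},M]$. We only use that $\Gamma$ is $C^2$ with a positive derivative on $\mathbb I$. Split the observation into two independent copies $Y_1,Y_2$ of $\mathcal G_{m/2}$.

For the first copy, choose a point $f_A$ in each cell $A$ of level $j$, and take

$$A^*=\big\{\Gamma(p):\ p\text{ is }\mathbb I\text{-valued},\ |p-p_{f_A}|\le2M2^{-j}\big\}.$$

This set is an order interval, hence convex, and it contains $\Gamma(p_f)$ for all $f\in A$. The statistics $Y_1(\varphi)$ provide the tests. Call the resulting estimator $\tilde f$, and put $\tilde p=p_{\tilde f}$. On the event (13),

$$n\int\big(|p_f-\tilde p|-8M2^{-j}\big)_+^2\,dQ\le Cx2^{j\gamma}\qquad(j\le J).$$

Thus $p_f-\tilde p$ satisfies (15), where small values of $t$ are again handled by level $J$. By (16), $n\int(p_f-\tilde p)^4dQ\le Cx$.

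Condition on $Y_1$ and assume this event. For the second copy, take $A^*=\{p_f:f\in A\}$ and use the statistics

$$Y_2\Big(\frac{\varphi}{\Gamma'(\tilde p)}\Big)+\Big\langle\varphi,\ \tilde p-\frac{\Gamma(\tilde p)}{\Gamma'(\tilde p)}\Big\rangle_Q .$$

They are Gaussian, with variance at most $C\|\varphi\|_Q^2/n$. By Taylor's formula, their means differ from $\langle\varphi,p_f\rangle_Q$ by at most $C\|\varphi\|_Q\sqrt{x/n}$. For distant pairs this is at most $\|\varphi\|_Q^2/4$, provided the constant $C_0$ of this second selection is large enough. We again obtain the required tests. So (14) and (16) hold for the resulting $\hat f$ with probability at least $1-2e^{-x}$.

#### 5.4.4. End of the proof

Taking $a=n^{-1/(2+\gamma)}$ in (14) gives

$$\|r\|_Q\le C\sqrt{\log n}\;n^{-1/(2+\gamma)}\le n^{-1/4},$$

because $n\ge1/w_0$ is large. Hence $z=\Pi(f-\hat f)$ satisfies $\|z\|\le w$, and $\|r\|_{L^\infty(Q)}\le Cw$. By (16), $n\int r^4dQ\le Cxw^{2-\gamma}$.

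For $\Lambda\ge1$, let $\pi$ be the spectral projection of $nS$ on $(\Lambda,\infty)$. Apply (14) with $a=\Lambda^{-1/4}$, together with (10):

$$\|\pi z\|\le\Lambda^{-1/2}\|(nS)^{1/2}u\|+\|v\|\le C\sqrt x\,\Lambda^{-1/4}+C\Lambda^{-(1-\beta'/\beta)/4}\le C\sqrt x\,\Lambda^{-4\nu},$$

where $\nu=(1-\beta'/\beta)/16$. Summing over dyadic $\Lambda$ gives $\|(I+nS)^{2\nu}z\|\le C\sqrt x$. By the Cauchy-Schwarz inequality, $\|(I+nS)^\nu z\|^2\le Cw\sqrt x$. This proves (11) with $c_1=\min(1,2-\gamma)/4$, once $w_0$ is small enough. □

### 5.5. Proof of Proposition 3

Let $\psi\ne0$ be a smooth function with compact support in $(0,1)^d$, such that $\int\psi=0$ and $|\psi|\le1$. Fix $\lambda>0$, and split the cube into $k=l^d$ equal cubes, with $n/k\to\lambda$. Let $\psi_j$ be the copy of $\psi$ rescaled to the $j$-th cube, with the same sup-norm. For $\sigma\in\{-1,1\}^k$, set

$$f_\sigma=1+a\sum_j\sigma_j\psi_j,\qquad a=bk^{-1/2}.$$

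Interpolation between integer orders gives $\|f_\sigma-1\|_{H^\beta}\le Cbl^{\beta-d/2}$. So $f_\sigma\in\mathcal F$ for a small fixed $b>0$. Give $\sigma$ the uniform prior, and say that a decision $\hat\sigma\in\{-1,1\}^k$ succeeds if $\sum_j\hat\sigma_j\sigma_j>0$. Let $\mathsf N$ be the standard normal distribution function.

In $\mathcal E_n$, the signs are independent given the data. If the $j$-th cube contains $N_j$ observations, the posterior mean of $\sigma_j$ is at most $\tanh(N_j\operatorname{artanh}a)\le2aN_j$ in absolute value. For any decision, $\sum_j\hat\sigma_j\sigma_j$ therefore has posterior mean at most $2an$ and posterior variance at least $k-2an$. By the Berry-Esseen inequality, the probability of success is at most $\mathsf N(2b\lambda)+o(1)$.

In $\mathcal G_n$, take $\hat\sigma_j=\operatorname{sign}Y(\psi_j)$. The variable $Y(\psi_j)$ has mean $\sigma_ja\|\psi\|_2^2(1+O(a))/(2k)$ and variance $\|\psi\|_2^2/(4nk)$. The products $\hat\sigma_j\sigma_j$ are *i.i.d.*, with mean $(1+o(1))\,a\|\psi\|_2\sqrt{2\lambda/\pi}$. The probability of success thus tends to $\mathsf N(b\|\psi\|_2\sqrt{2\lambda/\pi})$. For small $\lambda$, this exceeds $\mathsf N(2b\lambda)$. □

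### 5.6. Proof of Corollary 1

Use the notation of Section 5.3 with $Q=\mu$, $K_x=\delta_x$ and $p_s=s$. Constants may now depend on the family $(q_t)$.

The proof of Lemma 5 does not use that $p_s$ is a density, except to construct the tests in the sample. Here we base those tests on the empirical mean of $\varphi(x)\eta(y)$ over the observed pairs $(x,y)$. This mean is unbiased for $\langle\varphi,s\rangle_\mu$, and Bernstein's inequality applies by (H3). Section 5.4.3 applies to the present $\Gamma$ without change. Lemma 5 therefore holds in both experiments, and it remains to compare them on $\mathcal F(s_0)$ with sample size $m\le n$.

Let $P$ be the law of an observation under $s_0$, and put $\delta=s-s_0$ and $\psi(x,y)=\psi_{s_0(x)}(y)$. If the scores are bounded, let $\kappa\ge1$ be a bound and set $\bar\psi=\psi$. Otherwise, let $\kappa=C\log n$, truncate $\psi$ at level $\kappa$, and center it conditionally on $x$ to obtain $\bar\psi$. In both cases,

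$$|\bar\psi|\le2\kappa,\qquad\mathbb E[(\psi-\bar\psi)^2\mid x]\le Cn^{-2},\qquad\mathbb E[\bar\psi^4\mid x]\le C .$$

We also have $\kappa w^{c_1}\to0$. In the first case, this holds because $w\to0$. In the second, Hölder's inequality gives, for bounded $v$,

$$\int v^2\le\Big(\int v^2f_X\Big)^{b/(1+b)}\Big(\int v^2f_X^{-b}\Big)^{1/(1+b)},$$

so $w$ decreases polynomially in $n$.

Apply Theorem 1 with $\xi=\bar\psi\,\Pi k_x/(C_1\kappa)$, $\theta=C_1\kappa\Pi\delta$ and $\rho=C\kappa w^{c_1}$. Here $\Sigma\preceq S$ and $r_\theta=\delta\bar\psi$ almost everywhere. By (H3) and Taylor's formula, the squared Hellinger distance between $(1+r_\theta)P$ and the true law is at most $C\int\delta^4d\mu+Cn^{-2}$. By (11), the corresponding $m$-samples are at total variation distance $o(1)$.

The Gaussian experiment of Theorem 1 is equivalent to a standard white noise on $L^2(\mu)$ with drift $\sqrt m\,\delta\,\mathbb E[\bar\psi^2\mid x]^{1/2}$, since the two families of drifts have the same scalar products. The squared distance from this drift to $2\sqrt m(\Gamma(s)-\Gamma(s_0))$ is at most $Cn\int\delta^4d\mu+C/n=o(1)$. All these bounds are uniform in $s_0$, and the sample splitting of Section 5.3 proves the first assertion.

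Finally, when $\Phi$ is continuous, $\varphi\mapsto\varphi\circ\Phi$ is an isometry of $L^2(0,1)$ onto $L^2(\mu)$. This gives (3). □

### 5.7. Useful tools

We have used two published results. The first is the matrix Rosenthal inequality (Junge and Xu 2003; Mackey et al. 2014, Corollary 7.4).

**Lemma 6.** *For each even integer $q\ge2$, there is a constant $C_q$ such that, for independent, centered, bounded symmetric random matrices $Y_i$ of any size,*

$$\mathbb E\operatorname{tr}\Big(\sum_iY_i\Big)^{2q}\le C_q\Big\{\operatorname{tr}\Big(\sum_i\mathbb EY_i^2\Big)^q+\sum_i\mathbb E\operatorname{tr}Y_i^{2q}\Big\}.$$

The second is the entropy bound of Birman and Solomyak (1967).

**Lemma 7.** *If $\beta>d/2$ and $a\in(0,1]$, a ball of $H^\beta(\mathbb T)$ can be covered by at most $\exp(Ca^{-d/\beta})$ sup-norm balls of radius $a$. The constant depends only on $\beta$, $d$ and the radius of the ball.*
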